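# Multi-market Portfolio Optimization with Tiered Fees: The Exact Gap Left by Bounded-Rank Cuts on a Family of Hard Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Nasini, Labbé and Brotcorne solve a multi-market portfolio problem with conditional value at risk by branch-and-cut, using valid inequalities written for one market at a time. We determine how far this strategy can be pushed on an explicit family of instances with $m$ markets, two assets per market and two scenarios. On this family, all valid inequalities involving at most half of the markets give no better bound than granting every market the lowest fee. Of the gap that they leave, $h$ rounds of lift-and-project cuts at the root leave at most the fraction

$$\Gamma_h=2^{-h}\binom{h}{\lfloor h/2\rfloor}\sim\sqrt{\frac{2}{\pi h}}.$$

Our main result is that this constant is a sharp threshold. Fix $h$, $t$ and $\varepsilon<\Gamma_h$. Reaching the fraction $\varepsilon$ requires $2^{\Omega(m)}$ leaves, even if the tree branches on arbitrary disjunctions of the binary variables and every leaf receives all its locally valid $t$-term disjunctive cuts of rank at most $h$. The result assumes that there is no branching on the continuous risk limit and that cuts are not derived from an objective cutoff. We show that both assumptions are needed.

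**Keywords:** Portfolio optimization; Conditional value at risk; Valid inequalities; Split rank; Branch-and-cut lower bounds

## 1. Introduction

As Balas & Saxena (2008) found, the first split closure removes on average most of the integrality gap of standard benchmark problems. Cutting planes are usually judged by this percentage, and whatever they leave is handed to branching.

Nasini et al. (2022) follow this practice for a decentralized investment problem. A headquarter divides its budget among local markets and imposes on all of them one limit on the *Conditional Value-at-Risk* (CVaR). Each local agent keeps a share of the return, and that share falls in steps as its budget grows. The authors obtain a mixed-integer linear program and strengthen it with market-wise valid inequalities. They report improvements of the LP relaxation of up to 98%.

There are three natural ways to go further. One can write inequalities that link many markets, apply repeated rounds of general-purpose cuts, or branch on richer disjunctions. We construct instances on which the combined power of all three can be computed exactly.

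- After all valid inequalities on at most half of the markets have been added, the LP bound equals the value obtained by giving every market the lowest fee. Call the remaining gap $G$.
- With $mh(h+1)/2$ explicit lift-and-project cuts of rank at most $h$, and no branching, the gap falls to at most $\Gamma_hG$.
- For fixed $h$, $t$ and $\varepsilon<\Gamma_h$, the gap $\varepsilon G$ requires exponentially many leaves. The tree may use any disjunctions on the binary variables. It may also use any number of $t$-term disjunctive cuts of rank at most $h$, global or local, derived without an objective cutoff.

On these instances, therefore, general split cuts and a tree of subexponential size together gain asymptotically nothing over single-variable cuts of the same rank at the root. To remove 98% of $G$, rank 1591 suffices without branching, whereas rank 1590 requires exponentially many leaves. The lower bound is asymptotic in $m$ and its exponent is very small, so it does not predict running times on the data of Nasini et al.

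Section 2 discusses related work. Section 3 gives the model and the instances, and Section 4 computes their root bound. Section 5 establishes the threshold. Section 6 shows two ways around it, and Section 7 concludes. Appendix A contains the proofs.

## 2. Literature review

Three lines of research bear on our result.

**Strength and rank of cutting planes.** Lift-and-project cuts (Balas et al. 1993), Gomory mixed-integer cuts and mixed-integer rounding cuts are all split cuts in the sense of Cook et al. (1990); see Cornuéjols (2008). Rank lower bounds are commonly proved by exhibiting sets of points that survive successive rounds, following Chvátal et al. (1989), and we use that scheme. Dash & Dubey (2021) obtain linear rank bounds for generalizations of the split closure. Mathieu & Sinclair (2009) determine the asymptotic gap at each level of the Sherali–Adams hierarchy for matching. Dey et al. (2015) study the limits of sparse inequalities. These results concern the root relaxation. Here the surviving points must be found inside a leaf about which nothing is known except that it contains many binary vectors.

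**Size of branch-and-cut proofs.** Dash (2005, 2010) gives exponential lower bounds for several classes of branch-and-cut proofs and for split-cut proofs. Lower bounds for branching on general disjunctions are due to Dadush & Tiwari (2020), Dey et al. (2023) and Gläser & Pfetsch (2023). For pure integer programs, Basu et al. (2022) show that general branching simulates disjunctive cuts with boundedly many terms, so these bounds extend to branch-and-cut. Such arguments charge for every cut, and the bounds are stated for proofs of infeasibility or optimality. We restrict the rank instead, allow any number of cuts, and ask only for a fixed fraction of the gap. We know of no earlier result that locates exactly the fraction at which exponential branching becomes necessary, for every rank.

**Distributions of high entropy.** A distribution of nearly full entropy on the cube looks almost uniform on small sets of coordinates, once a few coordinates are discarded. Chan et al. (2016) use this principle for LP lower bounds, and related entropy arguments underlie correlation rounding (Raghavendra & Tan 2012). Lemma 2 applies it to several samples conditioned on their sum. This lets us correlate chosen markets while staying inside the leaf and preserving the mean exactly. The constant $\Gamma_h$ is the classical correlation between a majority vote and one voter (O'Donnell 2014).

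## 3. Baseline model

We use the single-level form of the problem of Nasini et al. (2022), with one agent type per market.

*Parameters:*

- $m$, the number of markets;
- $\alpha$ and $\beta$, the CVaR confidence level and the weight on expected return;
- $\mathbf R$ and $\hat{\mathbf r}$, the random return vector of a market and its mean;
- $1\ge d_1>\dots>d_L\ge0$, the values of the step fee function $\delta$ on its $L\ge2$ successive tiers.

*Decision variables:*

- $z_k$ and $\mathbf x_k$, the budget and the portfolio of market $k$;
- $\Theta$, the common risk limit.

The problem is

$$
\begin{aligned}
\max\quad&\beta\sum_{k=1}^m(1-\delta(z_k))\,\hat{\mathbf r}^\top\mathbf x_k-(1-\beta)\Theta\\
\text{s.t.}\quad&\mathbf 1^\top\mathbf x_k\le z_k,\qquad \mathrm{CVaR}_\alpha(z_k-\mathbf R^\top\mathbf x_k)\le\Theta\qquad(k=1,\dots,m),\\
&\textstyle\sum_kz_k=1,\qquad\mathbf x,\mathbf z,\Theta\ge0 .
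\end{aligned}\tag{1}
$$

**The instances.** Let $m=2K$ with $K\ge2$. Take any fee table whose last tier starts at $1/K$, and put $c=1-d_L$ and $\Delta=d_{L-1}-d_L$. The discount $\Delta$ may be arbitrarily small. Every market has two assets and two equally likely scenarios, with the following returns.

| | Scenario 1 | Scenario 2 | Mean |
|---|---|---|---|
| Asset 1 | $-1$ | $3+2\Delta$ | $1+\Delta$ |
| Asset 2 | $3$ | $-1$ | $1$ |

Take $\alpha\in[1/2,1)$, so that the CVaR is the larger of the two scenario losses. Set

$$\beta=\frac4{4+c\Delta K},\qquad\phi^*=\beta c\Big(1+\frac\Delta2\Big),\qquad G=\frac{\beta c\Delta}4 .$$

**The formulations.** We allow any mixed 0–1 linear formulation of (1) in $\Theta$ and blocks $\mathbf y_1,\dots,\mathbf y_m$ with the following properties.

- Block $\mathbf y_k$ contains $z_k$, $\mathbf x_k$, any auxiliary continuous variables, and binary variables that encode the selected tier. One of the latter, $s_k$, indicates the last tier.
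- Apart from the budget row, each constraint involves only one block and $\Theta$, and it remains satisfied when $\Theta$ increases.
- The objective is $\beta\sum_k\psi_k-(1-\beta)\Theta$, with $\psi_k$ linear in $\mathbf y_k$. When tier $\ell$ is selected, the largest feasible value of $\psi_k$ is $(1-d_\ell)\hat{\mathbf r}^\top\mathbf x_k$.

The incremental and multiple choice models of Nasini et al., with the scenario constraints of Rockafellar & Uryasev (2000), have this form. A *feasible point* satisfies all constraints, including integrality. The *binary part* of any point is the subvector of the variables required to be binary.

## 4. Optimal value and market-wise inequalities

Introduce the linear functions

$$\theta=\frac{K\Theta}2,\qquad u_k=\frac{2K}{c\Delta}\Big(\psi_k-c\Big(1+\frac\Delta2\Big)z_k\Big),\qquad F=\frac1K\sum_{k=1}^mu_k-\theta .$$

Here $\theta$ is the rescaled risk limit and $u_k$ is the rescaled reward for taking risk in market $k$. On the budget row,

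$$\text{objective}=\phi^*+2GF.\tag2$$

**Proposition 1 (Optimal value).** *The optimal value is $\phi^*$. Every feasible point satisfies*

$$u_k\le\theta,\qquad u_k\le Kz_k,\qquad u_k\le Ks_k,\qquad s_k\le Kz_k\qquad(k=1,\dots,m).\tag3$$

A *root relaxation* $P$ consists of the LP relaxation, the inequalities (3), and any further valid inequalities that each involve only $\Theta$ and at most $m/2$ blocks. In particular, $P$ may contain all the CVaR cuts and fee inequalities of Nasini et al., and the convex hull description of each market.

Fix the following three blocks, each with $\psi_k$ at its largest value.

| Block | $z_k$ | $\mathbf x_k$ | $(s_k,u_k)$ | Feasible for |
|---|---|---|---|---|
| idle, $\mathbf y^0$ | $0$ | $(0,0)$ | $(0,0)$ | $\theta\ge0$ |
| hedged, $\mathbf y^1$ | $1/K$ | $(\frac1{2K},\frac1{2K})$ | $(1,0)$ | $\theta\ge0$ |
| exposed, $\mathbf y^2$ | $1/K$ | $(\frac1K,0)$ | $(1,1)$ | $\theta\ge1$ |

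Let $Y(\theta,\mathbf s,\mathbf u)$ be the point with

$$\Theta=2\theta/K,\qquad\mathbf y_k=(1-s_k)\mathbf y^0+(s_k-u_k)\mathbf y^1+u_k\mathbf y^2 .$$

The map $Y$ is affine. Its binary part depends only on $\mathbf s$, since $\mathbf y^1$ and $\mathbf y^2$ select the same tier. Let $\mathcal Z$ be the set of vectors in $\{0,1\}^m$ with exactly $K$ ones.

**Proposition 2 (Root bound).** *Let $P$ be any root relaxation.*

*(i) $Y(\theta,\mathbf s,\mathbf u)\in P$ whenever $\theta\in[0,1]$, $\mathbf s\in\operatorname{conv}\mathcal Z$ and $0\le u_k\le\min\{\theta,s_k\}$ for all $k$.*

*(ii) The maximum of the objective over $P$ is $\phi^*+G$. This is also the value of (1) with the constant fee $d_L$.*

## 5. Limits of branch-and-cut strategies

### 5.1. Cuts, ranks and certificates

Let $Q\subseteq P$ be convex. For a set $H$ in the space of the binary variables, let $Q[H]$ be the set of points of $Q$ whose binary part lies in $H$.

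Suppose that convex sets $H_1,\dots,H_t$ cover the binary parts of the feasible points in $Q$. A linear inequality that holds on every $Q[H_i]$ is a *$t$-term cut* for $Q$. Let $\mathrm{Cl}_t(Q)$ be the set of points of $Q$ that satisfy all $t$-term cuts, and let $\mathrm{Cl}_t^h$ be the $h$-fold iterate. Split cuts with arbitrary coefficients are 2-term cuts. Lift-and-project cuts are those obtained by setting one binary variable to 0 or 1.

An *$(h,t,\varepsilon)$-certificate* is a finite family of convex sets $H$, called *leaves*, that cover the binary parts of all feasible points and satisfy

$$\text{objective}\le\phi^*+\varepsilon G\qquad\text{on }\mathrm{Cl}_t^h(P[H]).$$

To relate this to an algorithm, give rank zero to the inequalities of $P$ and to the branching constraints. Give a cut rank one more than the largest rank used to derive it, counting inequalities inherited from ancestor nodes. By induction, a $t$-term cut of rank $j$ holds on the $j$-th closure of every leaf at which it is available. Hence a run that branches on linear disjunctions of the binary variables, uses $t$-term cuts of rank at most $h$, and stops with absolute gap at most $\varepsilon G$ yields a certificate. Its number of cuts plays no role.

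### 5.2. Lift-and-project cuts at the root

Let $B_n$ be a sum of $n$ independent uniform signs, and put $e_n(i)=\mathbb E(B_n-i)^+$. For $n\ge1$, $i\in\{-n+1,-n+3,\dots,n-1\}$ and $k=1,\dots,m$, consider

$$nF+2u_k-\theta\ \le\ i\theta+s_k\,e_n(i-1)+(1-s_k)\,e_n(i+1).\tag4$$

**Proposition 3 (Upper bound).** *For every root relaxation, (4) is a lift-and-project cut of rank at most $n$. Adding the $mh(h+1)/2$ cuts with $n\le h$ gives a bound of at most $\phi^*+\Gamma_hG$.*

The first values of $\Gamma_h$, starting at $h=0$, are $1,\frac12,\frac12,\frac38,\frac38,\frac5{16}$.

### 5.3. General cuts and general branching

The next proposition is our main result.

**Proposition 4 (Lower bound).** *For all integers $h\ge0$ and $t\ge1$ and every $\varepsilon\in[0,\Gamma_h)$, there is $\kappa=\kappa(h,t,\varepsilon)>0$ with the following property. For every instance and formulation of Section 3 and every root relaxation, each $(h,t,\varepsilon)$-certificate has more than $2^{\kappa m}/(m+1)$ leaves.*

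The proof takes a leaf that contains many members of $\mathcal Z$ and examines one cut at a time. Only boundedly many markets can each carry a substantial share of the cut's weight on $\mathbf u$. We split the current point into two, moving all these markets towards the last tier in one half and away from it in the other, with the risk limit moving alongside. They then behave like a single market. The remaining markets are almost uncorrelated, so learning which of the $t$ terms holds barely changes their weighted contribution. A general cut thus achieves almost nothing beyond a cut from one variable.

**Corollary 1 (Exact threshold).** *Fix $h\ge0$ and $t\ge2$, and let $M(m)\ge1$ satisfy $\log M(m)=o(m)$. On the instances of Section 3, the infimum of the $\varepsilon\ge0$ that admit an $(h,t,\varepsilon)$-certificate with at most $M(m)$ leaves tends to $\Gamma_h$ as $m\to\infty$.*

The corollary follows directly from Propositions 3 and 4. For $a\ge1$ we have $\Gamma_{2a-1}=\Gamma_{2a}$, and Wallis' inequalities give

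$$\big(\pi(a+\tfrac12)\big)^{-1/2}<\Gamma_{2a}<(\pi a)^{-1/2}.$$

The critical rank is therefore asymptotic to $2/(\pi\varepsilon^2)$ as $\varepsilon\to0$. Taking $a=795$ and $a=796$ gives $\Gamma_{1591}<0.02<\Gamma_{1590}$.

The lower bound does not depend on the markets being identical. Replace $\Delta$ by any $\Delta_k\in[\Delta,\Delta+\omega]$ in the return table of market $k$. The three blocks remain feasible and their returns do not decrease, while the optimum rises by at most $\beta\omega$. The proof then applies to runs with absolute gap $\varepsilon G$ whenever $\varepsilon+\beta\omega/G$ is at most a constant below $\Gamma_h$.

## 6. Bounds from the range of the risk limit

The threshold can be beaten by narrowing the range of $\Theta$, either by branching on it or by using an objective cutoff.

**Proposition 5 (Two ways around the threshold).** *Let $P$ be any root relaxation.*

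*(i) For every integer $N\ge1$, branching on $\Theta$ into $N+1$ intervals and adding rank-one lift-and-project cuts in each gives a bound of at most $\phi^*+G/N$.*

*(ii) Let $\varepsilon>1/(h+1)$, and add to $P$ the row "objective $\ge\phi^*+\varepsilon G$". Then lift-and-project cuts of rank at most $h$ make the relaxation empty.*

Since $1/(h+1)<\Gamma_h$ for $h\ge2$, Proposition 4 would be false if either operation were allowed.

## 7. Conclusions

We have measured the reach of valid inequalities and branch-and-cut on an explicit family of multi-market CVaR instances.

- No strengthening of the inequalities of Nasini et al. (2022) that stays within half of the markets improves on the constant-fee bound for this family.
- With cuts of fixed rank $h$ and a fixed number $t\ge2$ of terms, no objective cutoff, and subexponential branching on the binary variables, the best achievable fraction of the gap tends to $\Gamma_h$. Single-variable cuts at the root attain it.
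- A number of branches on the risk limit that is independent of $m$ achieves any fixed positive fraction. This suggests branching on $\Theta$ in computational work on the model.

Two questions remain open:

- What is the true order of $\kappa(h,t,\varepsilon)$? An answer would extend the result to ranks that grow quickly with $m$.
- Is $1/(h+1)$ the exact threshold when cuts may use an objective cutoff? We prove only the upper bound.

## Appendix A: Proofs

### Proof of Proposition 1

Fix a market and drop its index. Its gross expected return is $U=(1+\Delta)x_1+x_2$. The local budget gives $x_1+x_2\le z$, and scenario 1 gives $x_1-3x_2\le\Theta-z$. The first inequality alone, and then both with weights $1+3\Delta/4$ and $\Delta/4$, yield

$$U\le(1+\Delta)z,\qquad U\le(1+\Delta/2)z+\Delta\Theta/4 .$$

Since $\psi\le cU$, we obtain $u\le Kz$ and $u\le\theta$.

If $s=0$, then $\psi\le(c-\Delta)(1+\Delta)z\le cz$, so $u\le0$. If $s=1$, then $1/K\le z\le1$. This proves (3), and also $u\le\theta s$.

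By (3) and the budget row, $\sum_ks_k\le K$. Hence $F\le0$ at every feasible point. Equality holds at the feasible point $Y(0,\sigma,\mathbf 0)$ for any $\sigma\in\mathcal Z$, and (2) completes the proof. ∎

### Proof of Proposition 2

(i) The budget row holds because $\sum_ks_k=K$. Every other inequality of $P$ is valid and involves only $\Theta$ and a set $T$ of at most $K$ blocks.

Draw one uniform number in $(0,1)$. Round each of $\theta,s_k,u_k$ to 1 if it exceeds that number, and to 0 otherwise. This preserves expectations and the relations $u_k\le\min\{\theta,s_k\}$. Each rounded block is therefore idle, hedged or exposed, and it is exposed only if the rounded $\theta$ is 1.

At most $K$ blocks in $T$ are not idle, and at least $K$ markets lie outside $T$. We can thus replace the blocks outside $T$ by idle or hedged ones so that exactly $K$ blocks are not idle. The resulting point is feasible, so it satisfies the inequality. Taking expectations proves (i).

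(ii) Summing the first two inequalities of (3) over the $2K$ markets gives

$$F\le\theta,\qquad F\le1-\theta.\tag5$$

So $F\le1/2$ on $P$, with equality at $Y(\frac12,\frac12\mathbf 1,\frac12\mathbf 1)$.

With the constant fee $d_L$, those two inequalities still hold. The value $F=1/2$ is attained by $z_k=1/m$, $\mathbf x_k=(1/m,0)$ and $\Theta=2/m$. ∎

### The gap profile

Put $\tau(x)=\min\{x,1-x\}$, and write $B_n=\xi_1+\dots+\xi_n$. For $j\ge0$ and $\theta\in[0,1]$, define

$$g_j(\theta)=\max\Big\{\frac{\mathbb E[f\,B_{j+1}]}{j+1}\ :\ f:\{-1,1\}^{j+1}\to[0,1],\ \mathbb Ef=\theta\Big\}.$$

**Lemma 1.** *We have $g_0=\tau$, $g_j\ge0$ and $g_j(1/2)=e_{j+1}(0)/(j+1)=\Gamma_j/2$. For $j\ge1$ and $g=g_j(\theta)$, both numbers $\theta\pm g$ lie in $[0,1]$, and*

$$g\le\tfrac12g_{j-1}(\theta+g)+\tfrac12g_{j-1}(\theta-g)\le g_{j-1}(\theta).\tag6$$

*Proof.* The formula for $g_0$ is immediate, and a constant $f$ shows $g_j\ge0$. Each $g_j$ is concave, being the value of a maximization LP as a function of its right-hand side.

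Average an optimal $f$ over the permutations of its arguments. It remains optimal, and $\mathbb E[f\xi_i]=g$ for every $i$. Its restrictions $f_\pm$ to $\xi_{j+1}=\pm1$ then have means $\theta\pm g$, which therefore lie in $[0,1]$. Moreover,

$$g=\frac{\mathbb E[fB_j]}j=\frac12\,\frac{\mathbb E[f_+B_j]}j+\frac12\,\frac{\mathbb E[f_-B_j]}j .$$

This gives the first inequality of (6). Concavity gives the second.

For $\theta=1/2$, take $f$ equal to $1$, $\frac12$ or $0$ according as $B_{j+1}$ is positive, zero or negative. It attains the upper bound $\mathbb E[fB_{j+1}]\le e_{j+1}(0)$. By symmetry,

$$g_j(1/2)=\mathbb E[f\xi_{j+1}]=\tfrac12\big(\Pr(B_j=0)+\Pr(B_j=1)\big)=\Gamma_j/2.\qquad∎$$

### Proof of Proposition 3

We show by induction on $n\ge1$ that $P$ and the cuts (4) with index smaller than $n$ imply

$$nF\le i\theta+e_n(i)\qquad\text{for }i\in\{-n,-n+2,\dots,n\}.\tag7$$

Since $e_n(n)=0$ and $e_n(-n)=n$, the cases $i=\pm n$ are (5). In particular, (7) holds for $n=1$.

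Assume (7) for $n$, and let $i\in\{-n+1,-n+3,\dots,n-1\}$.

- If $s_k=1$, add $2u_k-\theta\le\theta$ to (7) with $i-1$ in place of $i$.
- If $s_k=0$, then $u_k\le0$ by (3). Add $2u_k-\theta\le-\theta$ to (7) with $i+1$ in place of $i$.

Both cases give (4), so it is a lift-and-project cut of rank at most $n$.

Now average (4) over $k$. The left side becomes $(n+1)F$. The average of the $s_k$ is at most $1/2$, and $e_n(i-1)\ge e_n(i+1)$. Hence the right side is at most

$$i\theta+\tfrac12e_n(i-1)+\tfrac12e_n(i+1)=i\theta+e_{n+1}(i),$$

which completes the induction.

Finally take $n=h+1$. If $n$ is even, use (7) with $i=0$. If $n$ is odd, average the cases $i=\pm1$ and note that $e_n$ is affine on $[-1,1]$. In both cases $F\le e_n(0)/n=\Gamma_h/2$, and (2) gives the bound. There are $mn$ cuts with index $n$. ∎

### Two lemmas on large subsets of the cube

Let $A\subseteq\{0,1\}^m$ satisfy $|A|\ge2^{(1-\kappa)m}$, and fix $n\ge1$. Consider a vector $\mathbf N$ that is the sum of $n$ members of $A$. We use the following notation.

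- $p_{\mathbf N}$ is the uniform distribution on the $n\times m$ binary matrices with column sums $\mathbf N$. Its columns are independent.
- $q_{\mathbf N}$ is the uniform distribution on those of these matrices whose rows all lie in $A$.
- $D_T(\mathbf N)$ is the total variation distance between the marginals of $p_{\mathbf N}$ and $q_{\mathbf N}$ on the columns in $T$.
- $\bar D_T$ is the mean of $D_T(\mathbf N)$ when $\mathbf N$ is the sum of $n$ independent uniform members of $A$.

We use three standard facts about the relative entropy $\mathrm{KL}$, in natural logarithms (Cover & Thomas 2006). The chain rule bounds the average conditional relative entropy by the unconditional one. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals on disjoint sets of factors. Pinsker's inequality says that it is at least twice the squared total variation distance.

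**Lemma 2.** *For every integer $b\ge1$ and every $\zeta>0$, there is $\mathcal G\subseteq\{1,\dots,m\}$ with $m-|\mathcal G|\le bn\kappa m/\zeta^2$ such that $\bar D_T\le\zeta$ for all $T\subseteq\mathcal G$ with $|T|\le b$.*

*Proof.* Take a maximal family of disjoint sets $T_1,\dots,T_w$, each of size at most $b$ and with $\bar D_{T_i}>\zeta$. Let $\mathcal G$ be the complement of their union. By maximality, it remains only to bound $w$.

The uniform distribution on $A^n$ has relative entropy at most $n\kappa m$ with respect to the uniform distribution on all binary matrices. Conditioning these two distributions on the column sums gives $q_{\mathbf N}$ and $p_{\mathbf N}$. The three facts above and Jensen's inequality yield

$$n\kappa m\ge\mathbb E\,\mathrm{KL}(q_{\mathbf N}\|p_{\mathbf N})\ge2\sum_{i=1}^w\mathbb E\,D_{T_i}(\mathbf N)^2\ge2w\zeta^2.\qquad∎$$

Call a distribution on $A$ *$\Lambda$-bounded* if it gives each point probability at most $\Lambda/|A|$. Let $\mathcal S(\Lambda)$ be the set of means of such distributions.

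**Lemma 3.** *Let $\nu\in(0,1)$ and $\Lambda\ge1$, let $r\ge1$ be an integer, and let $n\ge\nu^{-2}$ be even. Put $\Lambda'=2^{nr+1}\Lambda^n$. Suppose that $\bar D_{T'}\le\nu/\Lambda'$ for all $T'\subseteq\mathcal G$ with $|T'|\le r+2$.*

*Then, for every $\mathbf s\in\mathcal S(\Lambda)$ and every $T\subseteq\mathcal G$ with $|T|\le r$, there are $\Lambda'$-bounded distributions $\mu^\pm$ with means $\mathbf s\pm\mathbf v$ such that:*

*(a) $v_k\ge\tau(s_k)-2\nu$ for $k\in T$;*

*(b) $|v_k|\le\nu$ for $k\in\mathcal G\setminus T$;*

*(c) $|\mathbb E_{\sigma\sim\mu^\pm}(\sigma_k-s_k)(\sigma_l-s_l)|\le2\nu$ for distinct $k,l\in\mathcal G\setminus T$.*

*Proof.* Let $\mu$ be $\Lambda$-bounded with mean $\mathbf s$, and let $\mathbf N$ be the sum of $n$ independent samples from $\mu$. The law of $\mathbf N$ is at most $\Lambda^n$ times its law under uniform samples from $A$.

Let $E$ be the event that every column in $T$ has its ones above its zeros. Then $p_{\mathbf N}(E)\ge2^{-nr}$. Given $\mathbf N$, draw a matrix $X$ from $q_{\mathbf N}(\cdot\mid E)$ if $q_{\mathbf N}(E)\ge2^{-nr-1}$, and from $q_{\mathbf N}$ otherwise. Let $\mu^+$ be the law of a uniformly chosen row in the upper half of $X$, and let $\mu^-$ be the same for the lower half.

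In both cases the conditional law of $X$ is at most $2^{nr+1}q_{\mathbf N}$. So the law of $X$ is at most $\Lambda'$ times the uniform law on $A^n$, and $\mu^\pm$ are $\Lambda'$-bounded. The average of their means is $\mathbb E\mathbf N/n=\mathbf s$, so the means have the form $\mathbf s\pm\mathbf v$.

We compare $X$ with a matrix $X^*$ drawn from $p_{\mathbf N}(\cdot\mid E)$. Let $T\subseteq T'\subseteq\mathcal G$ with $|T'|\le r+2$. We claim that, given $\mathbf N$, the columns $T'$ of $X$ and $X^*$ are within total variation distance $2^{nr+1}D_{T'}(\mathbf N)$.

In the first case, drop the subscript $\mathbf N$ and let $E'$ be any event determined by these columns. Then

$$|q(E'\mid E)-p(E'\mid E)|\le\frac{|q(E'\cap E)-p(E'\cap E)|+|q(E)-p(E)|}{p(E)}\le2^{nr+1}D_{T'}(\mathbf N).$$

In the second case $D_{T'}(\mathbf N)\ge p(E)-q(E)>2^{-nr-1}$, so the claimed bound exceeds 1. Averaging over $\mathbf N$, the distance is at most

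$$2^{nr+1}\Lambda^n\bar D_{T'}\le\nu.\tag8$$

It remains to compute with $X^*$.

- For $k\in T$, the upper half of column $k$ has average $\min\{1,2N_k/n\}$. Since $\mathbb E|N_k/n-s_k|\le1/(2\sqrt n)\le\nu/2$, its expectation is at least $\min\{1,2s_k\}-\nu=s_k+\tau(s_k)-\nu$.
- For $k\notin T$, every entry of column $k$ has mean $s_k$.
- For distinct $k,l\notin T$, the two columns are independent given $\mathbf N$. In any row, the product in (c) therefore has expectation $\mathbb E(N_k/n-s_k)(N_l/n-s_l)=\mathrm{Cov}_\mu(\sigma_k,\sigma_l)/n$. This is at most $\nu$ in absolute value.

Each of the functions $\sigma_k$ and $(\sigma_k-s_k)(\sigma_l-s_l)$ takes values in an interval of length at most 1. By (8), passing from $X^*$ to $X$ changes its expectation by at most $\nu$. This proves (a)–(c). ∎

### Proof of Proposition 4

*Step 1: constants.* Choose $\nu\in(0,1)$ so small that $\rho=4t\sqrt\nu$ satisfies $4h\rho<(\Gamma_h-\varepsilon)/2$. Let $r=\lceil1/\nu\rceil$, and let $n\ge\nu^{-2}$ be even. Define

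$$\Lambda_h=1,\qquad\Lambda_{j-1}=2^{nr+1}\Lambda_j^n/\nu\quad(j=h,\dots,1).$$

Choose $\kappa\in(0,1)$ so small that

$$2\sqrt\kappa+4(r+2)n\kappa\Lambda_0^2<(\Gamma_h-\varepsilon)/2 .$$

All these constants depend only on $h$, $t$ and $\varepsilon$.

Suppose that a certificate has at most $2^{\kappa m}/(m+1)$ leaves. We have $|\mathcal Z|\ge2^m/(m+1)$. So for some leaf $H$, the set

$$A=\{\sigma\in\mathcal Z:Y(0,\sigma,\mathbf 0)\in P[H]\}$$

has at least $2^{(1-\kappa)m}$ elements. Take $\mathcal G$ from Lemma 2 with $b=r+2$ and $\zeta=1/\Lambda_0$. Lemma 3 then applies with $\Lambda=\Lambda_j$ for every $1\le j\le h$, because $\nu/\Lambda'=1/\Lambda_{j-1}\ge\zeta$.

*Step 2: the surviving points.* Put $Q_j=\mathrm{Cl}_t^j(P[H])$ and

$$W_j(\theta,x)=\theta x+g_j(\theta)\tau(x)-j\rho .$$

By Lemma 1, $0\le g_j\le\tau\le1/2$. Since $\tau(\theta)\tau(x)\le\min\{\theta(1-x),(1-\theta)x\}$, we have $W_j(\theta,x)\le\min\{\theta,x\}\le1$.

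Let $\mathcal V_j$ be the set of triples $(\theta,\mathbf s,\mathbf u)$ with

$$\theta\in[0,1],\qquad\mathbf s\in\mathcal S(\Lambda_j),\qquad0\le u_k\le W_j(\theta,s_k)^+\ \ (k\in\mathcal G),\qquad u_k=0\ \ (k\notin\mathcal G).$$

We claim that

$$Y(\mathcal V_j)\subseteq Q_j\qquad(j=0,\dots,h).\tag9$$

For $j=0$, this follows from Proposition 2(i) and the convexity of $H$.

Let $j\ge1$, assume (9) for $j-1$, and fix $(\theta,\mathbf s,\mathbf u)\in\mathcal V_j$. By (6), $\mathcal V_j\subseteq\mathcal V_{j-1}$, so the image of this triple lies in $Q_{j-1}$. We must show that it satisfies any given $t$-term cut for $Q_{j-1}$, with terms $H_1,\dots,H_t$. Composed with $Y$, the cut reads

$$\lambda(\theta,\mathbf s)+\sum_ka_ku_k\le0,$$

where $\lambda$ is affine. Define

$$J=\{k:a_k>0,\ u_k>0\}\subseteq\mathcal G,\qquad C=\sum_{k\in J}a_k,\qquad T=\{k\in J:a_k\ge\nu C\}.$$

Then $|T|\le r$, and it suffices to prove

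$$\lambda(\theta,\mathbf s)+\sum_{k\in J}a_kW_j(\theta,s_k)\le0.\tag{10}$$

*Step 3: a random point of the disjunction.* Apply Lemma 3 to $\mathbf s$ and $T$, and put $g=g_j(\theta)$. Draw a uniform sign $\xi$, and then draw $\sigma$ from $\mu^\xi$.

The points $Y(\theta'',\sigma,\mathbf 0)$ with $\sigma\in A$ and $\theta''\in[0,1]$ are feasible points of $P[H]$. No cut removes them, so they lie in $Q_{j-1}$ and the terms cover their binary parts. Let $I$ be the first index such that $H_I$ contains the binary part associated with $\sigma$. Set

$$\theta'=\theta+\xi g,\qquad\mathbf s'=\mathbb E[\sigma\mid\xi,I].$$

By Lemma 1, $\theta'\in[0,1]$.

The pair $(\xi,I)$ divides the probability space into at most $2t$ cells. Call a cell *large* if its conditional probability given $\xi$ is at least $\nu$. The other cells have total probability at most $t\nu$. Put $u'_k=W_{j-1}(\theta',s'_k)^+$ if the cell is large and $k\in J$, and put $u'_k=0$ otherwise.

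On a large cell, the conditional law of $\sigma$ is $\Lambda_{j-1}$-bounded, so $(\theta',\mathbf s',\mathbf u')\in\mathcal V_{j-1}$. On any other cell, $Y(\theta',\mathbf s',\mathbf 0)$ is a convex combination of the feasible points just mentioned. In both cases $Y(\theta',\mathbf s',\mathbf u')\in Q_{j-1}$. Its binary part lies in $H_I$ by convexity, so it satisfies the cut. Since $\mathbb E\theta'=\theta$ and $\mathbb E\mathbf s'=\mathbf s$, we obtain

$$\lambda(\theta,\mathbf s)+\sum_{k\in J}a_k\,\mathbb Eu'_k\le0.\tag{11}$$

*Step 4: the loss in one round.* For $k\in J$, the bound $W_{j-1}\le1$ and the definition of $\mathbf v$ give

$$\mathbb Eu'_k\ge\mathbb EW_{j-1}(\theta',s'_k)-t\nu,\qquad\mathbb E[\theta's'_k]=\theta s_k+gv_k .$$

For $k\in T$, discard the nonnegative term $g_{j-1}(\theta')\tau(s'_k)$ and use Lemma 3(a). As $g\le1/2$,

$$\mathbb Eu'_k\ge W_j(\theta,s_k)+\rho-(t+1)\nu.\tag{12}$$

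For $k\in J\setminus T$, use (6), the bound $0\le g_{j-1}\le1/2$, and the fact that $\tau$ is 1-Lipschitz. They give

$$\mathbb E[g_{j-1}(\theta')\tau(s'_k)]\ge g\,\tau(s_k)-\tfrac12\mathbb E|s'_k-s_k| .$$

Together with Lemma 3(b), this yields

$$\mathbb Eu'_k\ge W_j(\theta,s_k)+\rho-(t+1)\nu-\tfrac12\mathbb E|s'_k-s_k|.\tag{13}$$

We now bound the last term on weighted average. Fix a cell $\Omega$, and let $\chi_k\in\{-1,1\}$ be the sign of $s'_k-s_k$ on it, chosen arbitrarily if the difference is zero. By the Cauchy–Schwarz inequality and Lemma 3(c),

$$
\begin{aligned}
\mathbb E\Big[\mathbf 1_\Omega\sum_{k\in J\setminus T}a_k|s'_k-s_k|\Big]
&=\mathbb E\Big[\mathbf 1_\Omega\sum_{k\in J\setminus T}\chi_ka_k(\sigma_k-s_k)\Big]\\
&\le\Big(\sum_{k\in J\setminus T}a_k^2+2\nu C^2\Big)^{1/2}\le\sqrt{3\nu}\,C .
\end{aligned}
$$

The last step uses $a_k<\nu C$ on $J\setminus T$. Sum over the at most $2t$ cells and combine with (12) and (13):

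$$\sum_{k\in J}a_k\,\mathbb Eu'_k\ge\sum_{k\in J}a_kW_j(\theta,s_k)+\big(\rho-(t+1)\nu-t\sqrt{3\nu}\big)C .$$

The coefficient of $C$ is nonnegative, since $\rho=4t\sqrt\nu$. Thus (11) implies (10), which proves (9).

*Step 5: the remaining gap.* Let $\mathbf s\in\mathcal S(1)$ be the mean of the uniform distribution on $A$. That distribution has relative entropy at most $\kappa m$ with respect to the uniform distribution on the cube. Hence $2\sum_k(s_k-\frac12)^2\le\kappa m$, and

$$\sum_k\tau(s_k)=K-\sum_k\big|s_k-\tfrac12\big|\ge K-m\sqrt\kappa .$$

Take $\theta=1/2$, with $u_k=W_h(\frac12,s_k)^+$ on $\mathcal G$ and $u_k=0$ elsewhere. By (9), $Y(\theta,\mathbf s,\mathbf u)\in Q_h$. Using $W_h\le1$, $\sum_ks_k=K$ and $g_h(1/2)=\Gamma_h/2$, we obtain

$$\sum_ku_k\ge\frac K2+\frac{\Gamma_h}2\big(K-m\sqrt\kappa\big)-mh\rho-(m-|\mathcal G|).$$

Since $m=2K$ and $\Gamma_h\le1$, Lemma 2 and the choices in Step 1 give

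$$2F\ge\Gamma_h-2\sqrt\kappa-4h\rho-4(r+2)n\kappa\Lambda_0^2>\varepsilon .$$

By (2), the objective exceeds $\phi^*+\varepsilon G$ at a point of $\mathrm{Cl}_t^h(P[H])$. This contradicts the definition of a certificate. ∎

### Proof of Proposition 5

Suppose that the current relaxation implies $\theta_0\le\theta\le\theta_1$, where $0\le\theta_0\le\theta_1$. By (3), the inequalities

$$u_k\le\theta_1s_k,\qquad u_k\le\theta-\theta_0(1-s_k)$$

hold both when $s_k=0$ and when $s_k=1$. They are therefore lift-and-project cuts. Summing over $k$ and using $\sum_ks_k\le K$ gives

$$F\le\min\{\theta_1-\theta,\ \theta-\theta_0\}.\tag{14}$$

(i) Divide the range of $\theta$ into $N$ equal subintervals of $[0,1]$ and the interval $[1,\infty)$. On each of the former, (14) gives $F\le1/(2N)$. On the latter, (5) gives $F\le0$. The bound follows from (2).

(ii) The added row reads $F\ge\varepsilon/2$. By (5), it implies $\varepsilon/2\le\theta\le1-\varepsilon/2$. By (14), each round of cuts moves both ends of this interval inwards by $\varepsilon/2$, unless the relaxation is already empty. After $h$ rounds,

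$$(h+1)\varepsilon/2\le\theta\le1-(h+1)\varepsilon/2,$$

which is impossible when $\varepsilon>1/(h+1)$. ∎
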